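# Near-Duplicates Join and Split: The Connectivity Threshold of Lasso Subspace Clustering via Accidental Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Lasso sparse subspace clustering regresses each data point on the others and clusters the graph of nonzero coefficients. Existing theory shows that this graph does not mix different subspaces. Whether it keeps each subspace in one piece is the *graph connectivity problem*. We settle this problem for $N$ random, slightly noisy points on disjoint subspaces of any fixed dimension $d\ge3$. The answer depends on the penalty $\lambda$ through $N\lambda^{d-1}$. If $N\lambda^{d-1}\to t<\infty$, the number of superfluous components is asymptotically Poisson with mean $\kappa_dt$, where $\kappa_d>0$ depends only on $d$. If $N\lambda^{d-1}\to\infty$, their number diverges, and for every fixed penalty it is linear in $N$. The proof has a parallel in the augmentation overlap principle from contrastive learning. A random sample contains, by chance, tight clouds that act like augmented views of a single point, and these clouds join all large pieces of a class. Only isolated pairs can survive near the threshold.

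## 1 Introduction

Sparse subspace clustering (SSC) is a standard method for grouping points that lie near a union of subspaces (Elhamifar & Vidal, 2013). Each point is written as a sparse combination of the others, and two points are joined if either uses the other. Since data are noisy, the combination is usually computed by the Lasso.

The components of this graph equal the true classes exactly when two conditions hold: no edge joins different classes, and each class is connected. The first condition is well understood. The second has remained open even for uniformly random points (Nasihatkon & Hartley, 2011; Wang, Wang & Singh, 2016). The usual arguments for random geometric graphs do not apply. A noiseless point selects at most $d$ neighbours, and inserting a point can delete edges.

The same two conditions underlie the analysis of contrastive learning by Wang et al. (2022), who call them label consistency and intra-class connectivity. Their idea is that augmentation supplies the second condition. Once a sample is replaced by a cloud of views, some views reach neighbouring samples, and these contacts chain across the class.

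Our proof device resembles this idea, although the algorithm performs no augmentation. We design a cloud that keeps the connections of the point it replaces and also reaches neighbours in every direction. Such clouds occur by chance with positive density, and enough of them lie between any two large pieces of a class to join them. Our contributions are as follows.

- We show that the absence of false edges does not give correct components on random data. Every fixed penalty produces $\Omega(N)$ components (Proposition 3.2).
- We prove that, up to and beyond the critical penalty, each class consists of one large component and isolated pairs (Theorem 4.2).
- We locate the critical penalty at $\lambda\asymp N^{-1/(d-1)}$ and find the limiting probability of exact clustering. It does not depend on the subspaces or the sampling density (Theorem 5.1).

## 2 Related Work

**Absence of False Edges.** Soltanolkotabi & Candès (2012) prove this property for noiseless SSC under broad conditions. Wang & Xu (2016) and Soltanolkotabi, Elhamifar & Candès (2014) prove it for the Lasso with noise. These results do not address connectivity.

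**Connectivity in Subspace Clustering.** For the noiseless, equality-constrained program, Nasihatkon & Hartley (2011) prove connectivity for generic data when $d\le3$ and give a counterexample in higher dimension.

The closest work on the Lasso is Wang, Wang & Singh (2016). They note that specially constructed data can split into pairs, and they obtain exact clustering by adding a step that merges components. Their theorem allows adversarial noise and intersecting subspaces. However, it requires both the penalty and the noise to be below the least singular value of every $d$ points of a class. On random data this is at most the distance between the closest two points, which has order $N^{-2/(d-1)}$. In our model the unmodified graph is correct for penalties up to $o(N^{-1/(d-1)})$, and a suitable penalty tolerates noise $o(N^{-3/(2(d-1))})$.

Heckel & Bölcskei (2015) prove exact clustering for a different algorithm, based on nearest-neighbour graphs with at least logarithmic degree.

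**Geometric and Probabilistic Tools.** The polytope view of SSC appears in Nasihatkon & Hartley (2011). You et al. (2016) describe supports through a spherical cap around the dual vector, and Mueller, Murphy & Tasissa (2024) relate a similar regression to Delaunay simplices. Our merging argument follows the sprinkling idea of Benjamini & Tassion (2017). Rare local modifications are a classical tool in percolation (Aizenman & Grimmett, 1991), and Poisson laws for the last obstructions to geometric connectivity appear in Penrose (1997). The new ingredients here are a cloud that makes sprinkling possible for the Lasso graph, and the identification of the obstruction.

## 3 Limitations of Existing Guarantees

**Data.** Fix $d\ge3$ and $d$-dimensional subspaces $S_1,\dots,S_L\subset\mathbb R^n$, any two of which meet only at $0$. We observe unit vectors
$$y_i=\sqrt{1-\|z_i\|^2}\;x_i+z_i,\qquad i=1,\dots,N.$$
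Here $x_i$ is a unit vector in one of the subspaces, which is its *class*. The noise $z_i$ is orthogonal to that subspace, and $\|z_i\|\le\sigma$.

Signs do not affect the graph. We therefore regard $x_i$ as a point of $M$, the disjoint union of the $L$ projective spaces, each with the angle metric. The pairs $(x_i,z_i)$ are i.i.d., and $x_i$ has a fixed, continuous, strictly positive density $f$ on $M$. The law of $z_i$ given $x_i$ is otherwise arbitrary. The model includes uniform points that are perturbed by bounded isotropic noise and then normalized.

**The Lasso Graph.** For $\lambda\in(0,1)$ and each $i$, solve
$$\min_c\ \tfrac12\Big\|y_i-\sum_{j\ne i}c_jy_j\Big\|^2+\lambda\|c\|_1, \tag{1}$$
taking the minimizer of least Euclidean norm if there are several. We say that $x_i$ *uses* $x_j$ if $c_j\ne0$. The graph $G$ joins two points if either uses the other, and $Q$ is its number of components. For $\lambda\ge1$ the graph would have no edges.

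Write $m=d-1$ and $\rho=N^{-1/m}$, the typical spacing of the data. Both $\lambda$ and $\sigma$ may depend on $N$. Constants may depend on $f$ and the subspaces, and "whp" means with probability tending to one. All probabilistic statements use the following assumption, which is automatic for noiseless data.

**Assumption 3.1 (Small Noise).** $\eta:=\sigma/\min\{\lambda,\rho\sqrt\lambda\}\to0$.

### 3.1 Correct Edges Do Not Give Correct Components

Lemma 4.1 below shows that whp no edge joins different classes. Nevertheless, the classes can break into many pieces.

**Proposition 3.2 (Over-segmentation).** *There is $c>0$ such that, if $N\lambda^{d-1}\to\infty$, then $Q\ge cN\lambda^{d-1}$ whp.*

All proofs are in Appendix A. Two points at distance much less than $\lambda\rho$ use only each other. If a spherical layer of points surrounds them, no other point uses them either.

Noise of constant size does not remove this effect. Normalized data with Gaussian noise of fixed variance have a positive continuous density on the ambient sphere. The proposition then applies with $L=1$, $d=n$ and $\sigma=0$, and again gives $\Omega(N)$ components for each fixed $\lambda$.

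## 4 An Overlap Theory for the Lasso Graph

### 4.1 Label Consistency and Local Geometry

All minimizers of (1) have the same scaled residual $\nu=(y_i-\sum_jc_jy_j)/\lambda$. The optimality conditions are
$$|\langle\nu,y_j\rangle|\le1\quad(j\ne i),\qquad \langle\nu,y_j\rangle=\operatorname{sign}c_j\quad(c_j\ne0).$$
Call $x_j$ *tight* for $x_i$ if $|\langle\nu,y_j\rangle|=1$. Used points are tight. Deleting points that are not tight leaves the set of minimizers unchanged.

A *hole* is an open ball of $M$ containing at most one data point. A finite configuration is *dense* if it has no hole of radius $h=\rho\log N$. A covering argument shows that the sample is dense whp. Near $a\in M$ we use the chart
$$\phi_a(x)=\rho^{-1}\big(x/\langle x,a\rangle-a\big)\in\mathbb R^m .$$
Within distance $s\le1/2$ of $a$, the map $\rho\phi_a$ distorts distance and volume by a factor $1+O(s^2)$. Let $\chi<1$ be the largest inner product between unit vectors of different subspaces, with $\chi=0$ if $L=1$.

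**Lemma 4.1 (Empty Balls).** *Let $N$ be large and $\eta\le(1-\chi)/8$. In a dense configuration, every point tight for $x_i$ belongs to the class of $x_i$. If $x_i$ uses some point, there are $u\in M$ and $r<h$ with the following properties.*

*(a) The open ball $B(u,r)$ contains no $x_j$ with $j\ne i$.*

*(b) The point $x_i$ and its tight points lie within $r+8\eta\rho\le r+\rho$ of $u$.*

*(c) In any chart $\phi$ centred within $1/2$ of $x_i$,*
$$\phi(x_i)=\sum_{j\text{ used}}\alpha_j\phi(x_j)+\beta\phi(u),\qquad \alpha_j>0,\quad 0\le\beta\le2\lambda,\quad \sum_j\alpha_j+\beta=1. \tag{2}$$

### 4.2 Intra-class Connectivity from Accidental Augmentation

**Theorem 4.2 (One Large Component and Pairs).** *Fix $\gamma>1/2$ and suppose $\lambda\le N^{-\gamma/(d-1)}$. Then whp no edge joins different classes, each class contains exactly one component with more than two points, and every other component is a pair.*

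The proof has two parts. By (2), each point is almost a convex combination of the points it uses. A small component must therefore have a near-duplicate pair at each of two opposite extremes. Near-duplicates are rare, so these two pairs coincide.

Convexity does not exclude several large, interlaced components. For these we divide $M$ into tiny cells and conceal, for suitable cells, whether they hold one point or a cloud. This leaves a subgraph that is present in either case. Each concealed cell is an independent opportunity to add connections to it, and many such cells lie along every boundary between large components.

## 5 Quantifying the Influence of the Penalty

Let $\Pi$ be a unit-rate Poisson process in $\mathbb R^{d-1}$, and let $V$ be the Voronoi cell of $0$ in $\Pi\cup\{0\}$. For $p\in\Pi$, let $T(p)$ be the vertex set of the Delaunay simplex of $(\Pi\cup\{0\})\setminus\{p\}$ that contains $p$. Call the origin *unused* if it belongs to no $T(p)$. Define
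$$\kappa_d=\tfrac12\,\mathbb E\big[\operatorname{vol}(V\cap -V)\,\mathbf 1\{0\text{ is unused}\}\big].$$

**Theorem 5.1 (Connectivity Threshold).** *We have $0<\kappa_d\le1/2$.*

*(a) If $N\lambda^{d-1}\to t\in[0,\infty)$, then $Q-L$ converges in distribution to $\mathrm{Poisson}(\kappa_dt)$, and*
$$\mathbb P(\text{the components of }G\text{ are exactly the classes})\to e^{-\kappa_dt}.$$

*(b) If $N\lambda^{d-1}\to\infty$, this probability tends to $0$. If also $\lambda\le N^{-\gamma/(d-1)}$ for some fixed $\gamma>1/2$, then $Q/(N\lambda^{d-1})\to\kappa_d$ in probability.*

Thus the graph is correct whp **if and only if** $\lambda=o(N^{-1/(d-1)})$.

The volume in $\kappa_d$ measures the displacements for which two near-duplicates use only each other. The indicator requires that no third point use them. The density cancels: a denser region has more close pairs per point, but proportionally smaller Voronoi cells.

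## 6 Conclusion

We have determined when the Lasso graph recovers a union of disjoint subspaces from random data, and how it first fails. Near-duplicates account for both outcomes. Clouds join the large pieces of a class, while pairs detach from it.

The results are asymptotic for fixed $d\ge3$, and the proof gives no practical bound on how large $N$ must be. It does not cover $d=2$, growing dimension, intersecting subspaces or adversarial noise.

## A Omitted Proofs

### A.1 Proof of Lemma 4.1

Let $S$ be the subspace of $x_i$. First solve (1) using only the points of this class. Write $\nu=\nu_S+w$ with $\nu_S\in S$ and $w\perp S$, and let $\bar y_j$ be the projection of $y_j$ onto $S$.

By density, every unit $e\in S$ satisfies
$$\max_{j\ne i}|\langle e,\bar y_j\rangle|\ge(1-\sigma^2)\cos h\ge\tfrac12 .$$
Hence $\bar y_i$ is a combination of the other $\bar y_j$ with coefficients of $\ell_1$ norm at most $2$. These coefficients leave a residual of norm at most $3\sigma$ in (1). Comparing objectives gives $\|c\|_1\le2+9\sigma^2/(2\lambda)\le3$. Therefore
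$$\|w\|\le4\sigma/\lambda\le4\eta,\qquad |\langle w,z_j\rangle|\le4\eta^2\rho^2 .$$
The optimality conditions and density now give $\|\nu_S\|\le1+o(1)$.

For $y_j$ in another class,
$$|\langle\nu,y_j\rangle|\le(\chi+\sigma)\|\nu_S\|+4\eta<1.$$
So the restricted solution solves the full program, and no point of another class is tight.

For every $j$ in the class, including $j=i$,
$$|\langle\nu,y_j\rangle-\langle\nu_S,x_j\rangle|\le\tau:=6\eta^2\rho^2 .$$
Suppose $c\ne0$. Some point is tight, so $\|\nu\|\ge1$ and $\|\nu_S\|\ge1-\tau$. Moreover,
$$\langle\nu,y_i\rangle=\|c\|_1+\lambda\|\nu\|^2\ge\|c\|_1+\lambda\|\nu\|\ge\|y_i\|=1 .$$
Set $u=\nu_S/\|\nu_S\|$ and $r=\min_{j\ne i}\operatorname{dist}(u,x_j)<h$. This gives (a).

Let $s$ be the distance from $u$ to $x_i$ or to a tight point. Then $\cos r\le(1+\tau)/\|\nu_S\|$ and $\cos s\ge(1-\tau)/\|\nu_S\|$. If $s\ge r$, then
$$(s-r)^2/3\le\cos r-\cos s\le3\tau .$$
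This gives (b).

Finally, choose signs so that all nonzero $c_j$ are positive. Projection onto $S$ gives
$$\bar y_i=\sum_jc_j\bar y_j+\lambda\|\nu_S\|u .$$
Divide by $\langle\bar y_i,a\rangle$, where $a$ is the centre of the chart. This yields (2), with $\beta=\lambda\|\nu_S\|\langle u,a\rangle/\langle\bar y_i,a\rangle\le2\lambda$. ∎

### A.2 Three Local Consequences

Throughout this subsection the hypotheses of Lemma 4.1 hold. If $\lambda\le1/2$, every point uses some point, since density makes $c=0$ violate the optimality conditions.

For $R\ge1$, call $z\in M$ *$R$-covered* if no hole of radius $R\rho$ has its centre within $2R\rho$ of $z$. Any such hole contains one of $O(1)$ fixed balls of radius $R\rho/2$. Hence, for fixed $z$ and $R\rho\le h$,
$$\mathbb P(z\text{ is not }R\text{-covered})\le Ce^{-cR^m}. \tag{3}$$

**Lemma A.1 (Range).** *Let $u,r$ belong to $x_i$ as in Lemma 4.1. If an $R$-covered location $z$ lies within $r+\rho$ of $u$, then $r<R\rho$. Consequently $x_i$ and all its tight points lie within $4R\rho$ of $z$.*

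*Proof.* If $r\ge R\rho$, then $B(u,r)$ contains a ball of radius $R\rho$ centred within $(R+1)\rho$ of $z$. This ball is a hole, a contradiction. The last claim follows from Lemma 4.1(b). ∎

We may take $z$ to be $x_i$, a tight point, or any point on the geodesic between them.

**Lemma A.2 (Stable Simplices).** *Consider a sequence of configurations with $N\to\infty$ and $\lambda,\eta\to0$. Suppose that $x_i$ has $r=O(\rho)$ and that its chart position tends to $p$. Let $W\subset\mathbb R^m$ be finite. Let $T\subset W$ be the vertex set of a simplex with $p$ in its interior, whose closed circumball meets $W$ only in $T$.*

*In the chart, assume that all points used by $x_i$ are within $o(1)$ of $W$, and that each vertex of $T$ is within $o(1)$ of a data point other than $x_i$. Then all used points are within $o(1)$ of $T$, and each vertex of $T$ is within $o(1)$ of a used point.*

*Proof.* It suffices to treat subsequences along which $\phi(u)\to u_*$, $r/\rho\to r_*$, and the set of used points converges to some $T'\subset W$. Let $u_T,r_T$ be the circumcentre and circumradius of $T$. The function
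$$\ell(\xi)=\big(|\xi-u_T|^2-r_T^2\big)-\big(|\xi-u_*|^2-r_*^2\big)$$
is affine. Lemma 4.1 gives $\ell\le0$ on $T$ and $\ell\ge0$ on $T'$. By (2), $p\in\operatorname{conv}T'$, so $\ell(p)\ge0$.

Since $p$ is interior to $\operatorname{conv}T$, we get $\ell\equiv0$. Thus $T'$ lies on the circumsphere of $T$, so $T'\subset T$. Every vertex is needed to represent $p$, so $T'=T$. ∎

**Lemma A.3 (Near-Duplicates).** *Let $N\to\infty$ and $\eta\to0$. Let $x,x'$ be points of one class, with observations $y,y'$. Suppose that $v=(x-x')/(\lambda\rho)$ is bounded and $\mu=\langle y,y'\rangle>\lambda$. Let $\nu$ be the scaled residual of the best fit of $y$ using $y'$ alone. Uniformly over the other points of the class and both signs, with $q=(\pm x_j-x')/\rho$,*
$$\rho^{-2}\big(\langle\nu,\pm y_j\rangle-1\big)=\langle v,q\rangle-\tfrac12|q|^2+o(1+|q|^2). \tag{4}$$
*If all these quantities are negative, $x$ uses only $x'$. If one is positive, $x$ uses another point.*

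*Proof.* The best coefficient is $\mu-\lambda$, so $\nu=y'+(y-\mu y')/\lambda$. For every unit vector $e$,
$$\langle\nu,e\rangle-1=\frac{\langle y-y',e-y'\rangle}{\lambda}-\frac12\Big(1+\frac{1-\mu}{\lambda}\Big)\|e-y'\|^2 .$$
Within a class, inner products of the $y$'s and of the $x$'s differ by $O(\sigma^2)=o(\lambda\rho^2)$. Also $(1-\mu)/\lambda=o(1)$. This proves (4). The last two claims follow from the optimality conditions. ∎

### A.3 Proof of Proposition 3.2

Choose a finite subset $\Sigma$ of the unit sphere of $\mathbb R^m$ such that every unit vector is within $1/10$ of two elements of $\Sigma$. This is possible because $m\ge2$.

Call $a\in M$ *shielded* if, in the chart at $a$, the data in $B(a,3\rho)$ consist exactly of:

- one point within $\delta$ of each element of $\Sigma$;
- two points $x,x'$ with $|\phi_a(x)|\le\delta$ and $|\phi_a(x)-\phi_a(x')|\le\delta\lambda$.

We claim that, for some fixed small $\delta$ and all $\eta,\rho\le\delta$, no edge leaves such a pair in a dense configuration. Otherwise there is a sequence of counterexamples with $\delta,\eta,\rho\to0$.

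*The pair uses no other point.* In (4) we have $v\to0$ and $|q|\ge1-o(1)$, so all the quantities are negative. If instead $\mu\le\lambda$, then $|\langle y,y_j\rangle|\le\mu\le\lambda$ for all other points, and $x$ uses nothing. The same holds for $x'$.

*No other point uses the pair.* Suppose $x_i$ does, with ball $B(u,r)$. If $r\ge0.6\rho$, this ball contains a ball whose chart image converges, along a subsequence, to $B(0.6e,0.6)$ for some unit $e$. The limit contains two elements of $\Sigma$ in its interior. This contradicts Lemma 4.1(a).

Hence $r<0.6\rho$, and $x_i$ and its used points lie in $B(a,3\rho)$. In the limit, (2) expresses an element of $\Sigma$ as a convex combination of other elements of $\Sigma$ and points of norm at most $0.6$. This contradicts strict convexity of the unit ball and proves the claim.

Now choose $\Omega(N)$ centres whose balls $B(a,3\rho)$ are disjoint, and put $k=|\Sigma|+2$. The probability that $a$ is shielded has the form
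$$(N)_k(1-\pi_a)^{N-k}I_a .$$
Here $(N)_k$ is the falling factorial, $\pi_a=O(1/N)$ is the mass of the ball, and $I_a\asymp N^{-k}\lambda^m$ is the integral of the density over the allowed configurations. This probability is of order $\lambda^m$.

For two centres $a,b$, the joint probability is $(N)_{2k}(1-\pi_a-\pi_b)^{N-2k}I_aI_b$. Uniformly, this is $1+o(1)$ times the product of the two probabilities. Chebyshev's inequality gives $\Omega(N\lambda^m)$ shielded centres whp. Each of their pairs contains a component of $G$. ∎

### A.4 Proof of Theorem 4.2

Until the final step, we replace the sample by a Poisson process of intensity $Nf$, with the noise attached as independent marks. Constants $R,\theta,\delta$ will be fixed in this order in Step 3.

#### Step 1: The cloud

Given $R\ge1$ and $\theta\in(0,1)$, put $c_0=\theta/(2R)$. Choose $\iota>0$ with
$$2\iota/\theta<\min\{\theta,1/(100R)\}.$$

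Take a simplicial polytope $P$ inscribed in the sphere of radius $1/2$ in $\mathbb R^m$, such that every unit vector is at distance less than $\iota$ from the outer unit normal $e_F$ of some facet $F$. The convex hull of a sufficiently fine generic net has this property. Let $g_F$ be the barycentre of $F$. Choose $t_0>0$ smaller than the distance from each $g_F$ to every other facet hyperplane.

Over each facet place a *spike* $s_F=g_F+te_F$. Let $Z$ consist of the spikes and the vertices of $P$. For small $t>0$, the set $Z$ lies in the open ball of radius $3/4$, and each facet satisfies:

- **(Z1)** The spike $s_F$ is strictly beyond the hyperplane of $F$. All other points of $Z$, except the vertices of $F$, are strictly beneath it.
- **(Z2)** $(1+1/c_0)|s_F-g_F|<t_0$.

These inequalities, those imposed on $P$, and the combinatorial type of $P$ persist under small perturbations. They therefore hold throughout a compact neighbourhood $\mathcal U$ of $Z$ in the space of labelled configurations.

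Partition $M$ into the Voronoi *cells* of a maximal $2\delta\rho$-separated set. A cell contains the ball of radius $\delta\rho$ about its centre and lies within $2\delta\rho$ of it. A *site* is the centre of a nonempty cell, and we identify it with that cell.

A cell is a *cloud* if its points, in the chart at its centre, form a configuration in $\delta\mathcal U$. It is *plain* if it is a cloud or contains exactly one point. Its *status* is empty, plain or other. Given all statuses, the cell contents are independent. Each plain cell is then a cloud with probability at least some $\varepsilon>0$ that does not depend on $N$.

#### Step 2: What a cloud connects

For a site $a$, let $W_a$ be the image under $\phi_a$ of the other sites within $20R\rho$. For a unit vector $e$, put $\psi_e(q)=\langle e,q\rangle/|q|^2$. Note that $q\in B(se,s)$ exactly when $\psi_e(q)>1/(2s)$.

Call $a$ *tame* if it is plain and the following conditions hold.

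- **(T0)** Every ball of radius $R\rho/2$ centred within $3R\rho$ of $a$ contains two sites.
- **(T1)** The set $W_a\cup\{0\}$ is $\theta$-separated.
- **(T2)** Some simplex with vertex set $T_a\subset W_a$ contains $B(0,\theta)$, and all other points of $W_a$ are at distance at least $\theta$ from its circumball.
- **(T3)** For each $q\in T_a$ there is a unit $e$ with $\psi_e(q)\ge\psi_e(q')+\theta$ for all $q'\in W_a\setminus\{q\}$.

Tameness depends only on statuses. For small $\delta$, (T0) makes every location in a tame cell $R$-covered.

**Lemma A.4 (Augmentation).** *Fix $R,\theta,\mathcal U$. If $\delta$ is sufficiently small and $\lambda,\eta,\rho\le\delta^2$, then every tame site $a$ of a dense configuration has the following properties.*

*(a) Each cell of $T_a$ contains a point used by a point of cell $a$.*

*(b) If $a$ is a cloud, its points induce a connected subgraph of $G$.*

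*(c) If $a$ is a cloud and $b\ne a$ is a site within $20R\rho$, the cloud uses a point in a cell whose site is strictly closer to $b$ than $a$ is.*

*Proof.* Suppose there are counterexamples with $\delta\to0$. By (T1), the sets $W_a$ have bounded size. Pass to a subsequence with $W_a\to W$ and $T_a\to T$. Conditions (T1)–(T3) hold in the limit.

By Lemma A.1, each point of cell $a$ has $r<R\rho$ and uses only its own cell and cells of $W_a$. If the cell has one point, Lemma A.2 gives (a). We may therefore assume that it is a cloud, whose shape converges to some $Z\in\mathcal U$.

Fix a spike $s=s_F$, with ball $B(u,r)$. Pass to a subsequence along which $\bar u=\phi_a(u)\to u_*$ and $r/\rho\to r_*\le R$. Assume also that the cloud points and outside cells used by the spike do not vary. In the chart, Lemma 4.1(a,b) holds with errors $O(\eta+\rho^2)=o(\delta)$. In (2), $\beta=o(\delta)$.

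*Outside points.* By (Z1), the spike is at distance of order $\delta$ from the hull of the other cloud points. Thus (2) forces it to use an outside point, and so $r_*\ge\theta/2$. Up to the errors above, the spike is inside the ball and the rest of the cloud is outside it. Hence $|u_*|=r_*$. Put $e=u_*/r_*$.

The open limiting ball contains no point of $W$, and every used outside cell converges to a point $q$ on its boundary. Each such $q$ therefore maximizes $\psi_e$ on $W$ and satisfies
$$\langle e,q\rangle=|q|^2/(2r_*)\ge c_0|q|. \tag{5}$$

*Cloud points.* A cloud point $\delta\zeta$ satisfies
$$|\bar u-\delta\zeta|=|\bar u|-\delta\langle e,\zeta\rangle+o(\delta).$$
So, in the limit, every used cloud point maximizes $\langle e,\cdot\rangle$ on $Z\setminus\{s\}$.

*Identifying the direction.* Take the inner product of (2) with $e$. By (5), the total weight on outside points is $O(\delta)$. Dividing (2) by $\delta$ and passing to a further subsequence gives
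$$s=p+v .$$
Here $p$ is a convex combination of the used cloud points, and $v$ is a nonnegative combination of the points $q$. By (5) and the maximality of $\langle e,p\rangle$,
$$c_0|v|\le\langle e,s-p\rangle\le\langle e,s-g_F\rangle\le|s-g_F| .$$
Thus $|p-g_F|<t_0$ by (Z2).

Within $B(g_F,t_0)$, the set $\operatorname{conv}(Z\setminus\{s\})$ coincides with the half-space beneath $F$. Indeed, it contains $P$ and is contained in that half-space by (Z1). Since $p$ maximizes $\langle e,\cdot\rangle$ on this set, $e=e_F$ and $p$ lies in the relative interior of $F$.

We conclude that $s_F$ uses every vertex of $F$, as well as an outside cell whose limit maximizes $\psi_{e_F}$. By taking successive subsequences, this holds for all facets. The boundary of $P$ is connected because $m\ge2$, so (b) follows.

For any unit $e$, choose $F$ with $|e-e_F|<\iota$. By (T1), the cloud uses a cell with limit $q$ such that
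$$\psi_e(q)\ge\max_W\psi_e-2\iota/\theta. \tag{6}$$
Together with (T3), this proves (a).

For (c), write $b$ also for the limiting position of that site, so $|b|\le20R$. Take $e=b/|b|$ in (6). Then $\psi_e(q)\ge3/(4|b|)$, and hence
$$|q-b|^2\le|b|^2-|q|^2/2\le|b|^2-\theta^2/2 .$$
So all three conclusions hold far along the subsequence, a contradiction. ∎

#### Step 3: Most regions are tame

A *block* is a closed ball of radius $R\rho$ centred at a point of a fixed maximal $R\rho$-separated set. The blocks cover $M$, and two are adjacent if they intersect. A block is *good* if:

- every ball of radius $R\rho/2$ centred within $40R\rho$ of its centre contains two sites;
- every site within $30R\rho$ of its centre is tame.

Goodness depends only on the statuses of cells centred within $50R\rho$. We show that, for any $p_0>0$, the constants can be chosen so that each block is bad with probability at most $p_0$.

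First choose $R$. For $\delta\le1/100$, the first condition holds if every ball of radius $R\rho/10$ centred within $41R\rho$ is nonempty. By covering, this fails with probability at most $Ce^{-cR^m}$, which we make smaller than $p_0/2$. The first condition also gives (T0) for all sites in the second.

Next choose $\theta$. In the chart at the block centre, the data within $51R\rho$ can be coupled as a subset of a Poisson process $\Xi$ of rate $2\max f$ on $B(0,52R)$. Almost surely $\Xi$ is finite and in general position.

Consider any $x\in\Xi$ and any subset $W\subset\Xi\setminus\{x\}$. Either $x\notin\operatorname{conv}W$, or $x$ is interior to a Delaunay simplex of $W$. In the second case $W-x$ satisfies (T1)–(T3) with some positive constant. For (T3), use the ball that has $x$ on its boundary and is internally tangent to the circumball at the given vertex. Its closure contains no other point of $W$.

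Both cases are stable under perturbation, and there are finitely many choices of $(x,W)$. We can therefore choose $\theta$ so that the following holds with probability at least $1-p_0/2$. The set $\Xi$ is $\theta$-separated, and every perturbation of size at most $\theta$ of every $W-x$ either has $0$ outside its hull or satisfies (T1)–(T3).

Finally construct $\mathcal U$, and fix $\delta\le\theta/100$ small enough for Lemma A.4. On the two events above, for large $N$, each nonempty cell in the region has one point. Each relevant $W_a$ is, up to an orthogonal map, a perturbation of some $W-x$ of size $4\delta+o(1)$. Condition (T0) puts $0$ inside its hull. Thus the block is good.

There is $\Delta$, depending only on $m$, such that the adjacency graph and the dependency graph of the blocks both have degrees less than $\Delta$. There are at most $CN(e\Delta)^k$ connected sets of $k$ blocks. Each is at least half bad with probability at most $2^kp_0^{k/(2\Delta)}$. We take $p_0$ so small that the product is at most $CNe^{-k}$.

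Put $D=\rho\log^4N$ and $K=C\log^{4m}N$, with $C$ large. The last estimate and Poisson tail bounds show that the following hold with probability $1-O(N^{-2})$.

- **(E1)** There are at most $2N$ points. Every ball of radius $h/10$ is nonempty, and every ball of radius $2D$ contains at most $K$ points.
- **(E2)** Every connected set of at least $\log^2N$ blocks is at least half good.

Call two points a *close pair* if their distance is at most $\lambda\rho\log^{8m+2}N$. We also use a third event, whose probability is estimated in Step 7.

- **(E3)** No two distinct close pairs lie within $3D$ of each other.

#### Step 4: A subgraph that does not depend on the concealed cells

Call a site *safe* if all sites within $5R\rho$ of it are tame, and *free* if all sites within $10R\rho$ are tame. Let $\mathcal F$ record all statuses and the contents of all cells that are not free.

Suppose every ball of radius $h/2$ contains two sites. This event belongs to $\mathcal F$ and follows from (E1). It makes the configuration dense, whatever the free cells contain.

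Define a graph $H$ whose vertices are the tame cells and the individual points of the other cells.

- Join each safe site $a$ to the cells of $T_a$. These are tame, since Lemmas A.1 and A.4 place them within $5R\rho$ of $a$.
- For each point in a cell that is not safe, join its vertex to the vertices containing the points it uses.

The graph $H$ is determined by $\mathcal F$. Indeed, if a point has a tight point in a free cell, Lemma A.1 puts its site within $5R\rho$ of that free site, so its site is safe. For every other point, all free cells can be deleted without changing the solution of (1).

By Lemma A.4, the data points of each component of $H$ induce a connected subgraph of $G$. Call a component of $H$ *large* if its sites have diameter at least $D$, and *small* otherwise.

#### Step 5: Small components are close pairs

Assume (E1) and (E3). Let $A$ be the set of data points of a small component, so $|A|\le K$. Work in a chart centred at a point of $A$. A union bound for a uniformly random direction gives a unit $e$ such that
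$$|\langle e,\xi-\xi'\rangle|\ge|\xi-\xi'|/(CK^2)\qquad\text{for all }\xi,\xi'\in A. \tag{7}$$

Let $\xi$ be the highest point of $A$ in direction $e$. It does not lie in a tame cell $a$. Otherwise $A$ would meet every cell of $T_a$, and (T2) would give a point higher by at least $\theta-4\delta-o(1)$. Here we use that the two charts agree near $a$ up to a rigid motion and an error $o(1)$.

So the cell of $\xi$ is not safe, and all points used by $\xi$ belong to $A$. Equation (2) gives
$$\sum_j\alpha_j\langle e,\xi-\xi_j\rangle=\beta\langle e,\phi(u)-\xi\rangle\le C\lambda\log N,\qquad \sum_j\alpha_j\ge\tfrac12 .$$
The two highest points thus differ in height by at most $2C\lambda\log N$. By (7), they form a close pair. The same argument applies to the two lowest points. By (E3) these pairs coincide, so $|A|=2$.

Neither point of $A$ lies in a tame cell. Hence every tame cell belongs to a large component. Each class has a good block by (E2), and so has a large component.

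#### Step 6: Every division of the large components has many pivots

Fix a class and a nonempty proper collection $\mathcal A$ of its large components. Call a free site $a$ a *pivot for $\mathcal A$* if:

- $a$ belongs to a large component outside $\mathcal A$;
- there is a site $b\ne a$ within $20R\rho$ such that all sites strictly closer to $b$ than $a$ is are tame and belong to $\mathcal A$.

If a pivot is a cloud, Lemma A.4(c) joins it to $\mathcal A$ in $G$. We claim that, under (E1)–(E3), every $\mathcal A$ has at least $c\log^4N$ pivots.

Call a good block *inside* if all sites within $6R\rho$ of its centre belong to $\mathcal A$. Call it *outside* if none do, and *mixed* otherwise. An inside block and an outside block cannot intersect, because there would be a site within $R\rho/2$ of a common point. Let $I$ be the union of the bad and mixed blocks of the class.

Draw the edges of $G$ as geodesics. A large component in $\mathcal A$ and one outside $\mathcal A$ give paths $\Gamma$ and $\Gamma'$ of diameter at least $D/2$. By Lemma A.1, an edge meeting a good block has the sites of both endpoints within $6R\rho$ of its centre. Hence $\Gamma$ avoids outside blocks, and $\Gamma'$ avoids inside blocks. It follows that every path from $\Gamma$ to $\Gamma'$ meets $I$.

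We show that some component of $I$ has diameter at least $D/10$. Suppose not, and lift the picture to the sphere $\mathbb S^m$. Since $D=o(1)$, the lifted components $I_j$ have the same small diameters. Each lies in a ball of radius $D/10$. Fill in $I_j$ by adding all components of its complement except the one containing the exterior of that ball.

The filled sets are closed, have diameter at most $D/5$, and are pairwise nested or disjoint. They cannot cover a lift of $\Gamma$ or of $\Gamma'$. Choose an uncovered point on each lift. No single $I_j$ separates these two points.

The Phragmén–Brouwer property states that, on $\mathbb S^m$ with $m\ge2$, a finite union of disjoint closed sets separates two points only if one of the sets does (Wilder, 1949, Chapter II). So some path from $\Gamma$ to $\Gamma'$ avoids $I$, a contradiction.

Therefore $I$ contains a connected set of at least $\log^4N/(20R)$ blocks. By (E2), at least half of them are mixed.

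For a mixed block, choose a site $b$ in $\mathcal A$ within $6R\rho$ of its centre. Let $a$ be a nearest site to $b$ that is not in $\mathcal A$. Then $\operatorname{dist}(a,b)\le12R\rho$, so $a$ is within $18R\rho$ of the centre. By goodness, $a$ is free and all sites closer to $b$ are tame. By Step 5, $a$ is a pivot. Each pivot arises from boundedly many blocks, which proves the claim.

#### Step 7: Merging

Condition on $\mathcal F$. Suppose that $H$ is defined and has at most $2N$ vertices, and that the claim of Step 6 holds. All these properties are determined by $\mathcal F$.

The free cells are independently clouds, each with probability at least $\varepsilon$. Put $J=\lceil\log_2(2N)\rceil$. We can couple each free cell with $J$ independent coins of success probability $\varepsilon/J$, so that any success implies that the cell is a cloud.

Start with each large component in its own group. In round $j$, reveal the $j$th coins. Whenever a pivot for a current group succeeds, merge that group with the group containing the pivot. Every group remains inside a single component of $G$.

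If a group is not the only one in its class, it fails to merge in a given round with conditional probability at most
$$(1-\varepsilon/J)^{c\log^4N}\le e^{-c'\log^3N}.$$
If no such failure occurs, the number of groups in each class at least halves in every round until it reaches one. A union bound shows that, with probability $1-O(N^{-2})$, all large components of each class are joined.

Under (E1)–(E3), every remaining component of $G$ is a union of close pairs. Edges have length at most $2(h+\rho)<D$, so (E3) forces it to be a single pair.

Thus, in the Poisson model, the probability that (E3) holds and the conclusion fails is $O(N^{-2})$. Conditioning on exactly $N$ points multiplies this bound by $O(\sqrt N)$.

It remains to bound the failure of (E3) for the original sample. Counting triples and quadruples of points gives
$$\mathbb P(\text{(E3) fails})\le N\lambda^{2m}(\log N)^{O(1)}\le N^{1-2\gamma}(\log N)^{O(1)}\to0 .$$
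This completes the proof. ∎

### A.5 Proof of Theorem 5.1

Assume first that $\lambda\to0$. Let $X$ count the two-point components of $G$. For fixed $B$, let $X_B$ count those components $\{x,x'\}$ with $|\phi_x(x')|\le B\lambda$.

**The local limit.** Condition on $x_1=a$ and $\phi_a(x_2)=\lambda v$, with $v\ne0$ fixed. In the chart at $a$, the other points converge in distribution to a Poisson process $\Pi_a$ of rate $f(a)$. Couple them so that the convergence is almost sure on bounded sets. The configuration is dense whp. Define $V$ and $T(p)$ from $\Pi_a$ as in Section 5.

The Voronoi cell is
$$V=\{v:\langle v,q\rangle\le|q|^2/2\text{ for all }q\in\Pi_a\}.$$
Almost surely neither $v$ nor $-v$ is on its boundary. The right side of (4) is negative for all sufficiently large $|q|$. So Lemma A.3 shows that, in the limit, $x_1$ and $x_2$ use only each other exactly when $v\in V\cap-V$.

The estimate (3) also holds for $\Pi_a$. Hence $a$, and each data point converging to a point of $\Pi_a$, is eventually $R$-covered for some finite random $R$. The same holds for $x_1$ and $x_2$. By Lemma A.1, only finitely many $p\in\Pi_a$ correspond to points that could use the pair, and each of them has $r=O(\rho)$.

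Apply Lemma A.2 to each such $p$, taking for $W$ a large finite part of $(\Pi_a\cup\{0\})\setminus\{p\}$. It shows that $p$ eventually uses a member of the pair exactly when $0\in T(p)$. Therefore the conditional probability that $\{x_1,x_2\}$ is a component tends to
$$g(a,v)=\mathbb P_{\Pi_a}(v\in V\cap-V,\ 0\text{ is unused}).$$
For $k$ pairs at distinct fixed locations, the limiting processes are independent. The joint probability then tends to the product of the corresponding values of $g$.

**Moments.** Distinct components are disjoint. So $\mathbb E(X_B)_k$ equals $(N)_{2k}/2^k$ times the probability that $k$ specified disjoint pairs are all counted. Substitute $\phi_a(x')=\lambda v$ in each pair. The Jacobian is $(1+o(1))(\lambda\rho)^m$, and $N\rho^m=1$. Bounded convergence gives
$$\frac{\mathbb E(X_B)_k}{(N\lambda^m)^k}\to\kappa(B)^k,\qquad \kappa(B)=\frac12\int_Mf(a)^2\int_{|v|\le B}g(a,v)\,dv\,da. \tag{8}$$

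The event that $0$ is unused is invariant under scaling, so
$$\int_{\mathbb R^m}g(a,v)\,dv=2\kappa_d/f(a).$$
Hence $\kappa(B)\uparrow\kappa_d$ as $B\to\infty$. At unit rate, $\mathbb E\operatorname{vol}V=\int e^{-\operatorname{vol}B(v,|v|)}\,dv=1$. Thus $\kappa_d\le1/2$.

**Removing the truncation.** Suppose the configuration is dense and $\{x_1,x_2\}$ is a component. Equation (2) gives
$$|\phi_{x_1}(x_2)|\le C\lambda(r/\rho+1).$$
If the left side exceeds $2^jB\lambda$ and $B$ is large, then $h>r>c2^jB\rho$. By Lemma A.1, $x_1$ is not $c2^jB$-covered. Apply (3) to the other $N-2$ points and sum over dyadic ranges:
$$\mathbb E\big[(X-X_B)\mathbf 1_{\rm dense}\big]\le CN\lambda^m\sum_{j\ge0}(2^jB)^me^{-c(2^jB)^m}. \tag{9}$$
The sum tends to $0$ as $B\to\infty$.

**Conclusion.** Suppose $N\lambda^m\to t<\infty$. By (8) and the method of factorial moments, $X_B$ converges to $\mathrm{Poisson}(\kappa(B)t)$. By (9), $X$ converges to $\mathrm{Poisson}(\kappa_dt)$. Theorem 4.2 applies with $\gamma=2/3$. It shows that whp $Q=L+X$, and that the components equal the classes exactly when $X=0$. This proves (a).

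Suppose $N\lambda^m\to\infty$. Proposition 3.2 shows that exact clustering fails whp, whether or not $\lambda\to0$. If $\lambda\to0$, then (8) for $k=1,2$ and Chebyshev's inequality give $X_B/(N\lambda^m)\to\kappa(B)$ in probability. By (9) and Markov's inequality, $X/(N\lambda^m)\to\kappa_d$ in probability. Together with Theorem 4.2, this proves (b).

Finally, take any noiseless sequence with $\lambda\to0$ and $N\lambda^m\to\infty$. Every point then uses some point, so each shielded pair of Appendix A.3 is a two-point component. Thus $X\ge cN\lambda^m$ whp, which gives $\kappa_d\ge c>0$. ∎
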